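# On Fixed Points of Bregman-Type Projections in Infinite-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Martínez-Legaz, Tamadoni Jahromi and Naraghirad proved a fixed point theorem for compositions of Bregman-type projections with continuous mappings. We show that its hypotheses force the space to be finite dimensional, and we extend it to weakly compact convex sets in infinite dimensions. For any maximally monotone operator on an Asplund space, a generic weak-to-norm continuous mapping into the interior of the domain yields a fixed point for all convex representations satisfying an interiority condition, in particular for all real-valued ones. This statement, with one generic set serving all such representations, characterizes Asplund spaces. If the operator is single-valued and norm continuous, no mapping need be excluded, and the Banach space is arbitrary.

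**Keywords** Bregman distance · Fixed point · Maximally monotone operator · Asplund space · Baire category

**Mathematics Subject Classification** 47H10 · 47H05 · 46B22 · 41A65

## 1 Introduction and Preliminaries

Our starting point is the article [15], which studies projections with respect to the Bregman-type distances of Burachik and Martínez-Legaz [4]; for other properties of these distances, see [2,3]. Its main result [15, Theorem 17] is modelled on Fan's best approximation theorem [10] and reads as follows. Let $S$ be a single-valued maximally monotone operator with convex domain, $h$ a norm $\times$ weak\* continuous convex representation of $S$, and $X$ a nonempty norm compact convex set. Then $P_X^h\circ f$ has a fixed point for every continuous $f:X\to\operatorname{dom}(S)$, where $P_X^h$ is the projection onto $X$ induced by $h$.

Such an $h$ exists only in finite dimensions (Proposition 7). Our purpose is to find out what is true in infinite dimensions. Fan's theorem has been extended to noncompact sets, weakly compact sets and set-valued mappings [8,16,19,21], but those results measure distance by norms or seminorms. The difficulty here is that a Bregman-type distance can be discontinuous in its second variable. This can destroy all fixed points even when the space is Hilbert, $S$ is single-valued, $h$ is norm continuous and $X$ is a segment (Example 19). We prove that, in Asplund spaces and under an interiority condition on $h$, such failures are confined to a meager set of mappings $f$ that does not depend on $h$ (Theorem 14).

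We begin with notation and three classical results. The letter $E$ denotes a real Banach space, with dual $E^*$ and closed unit ball $B_E$. Topological terms refer to the norm unless another topology is named.

**Lemma 1** [9,11] *Let $Z$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every mapping $T:Z\rightrightarrows Z$ with closed graph and nonempty convex values has a fixed point.*

The space $E$ is *Asplund* if each of its separable subspaces has a separable dual. Reflexive spaces and $c_0$ are examples.

**Lemma 2** (see [6, Sect. I.5]) *The space $E$ is Asplund if and only if every nonempty bounded subset of $E^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter.*

**Lemma 3** (Josefson–Nissenzweig; see [7, Chap. XII]) *If $E$ is infinite dimensional, then $E^*$ contains a weak\* null sequence of unit vectors.*

From now on, $S:E\rightrightarrows E^*$ is maximally monotone, possibly set-valued, with graph $G(S)$ and range $\operatorname{ran}(S)$. We assume throughout that
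$$\Omega:=\operatorname{int}\operatorname{dom}(S)\neq\emptyset .$$
The operator $S$ is locally bounded on $\Omega$ [17, Theorem 2.28]. By maximality, its values are convex, and $G(S)$ contains the norm $\times$ weak\* limits of its bounded nets.

**Definition 4** (cf. [4,15]) Let $H(S)$ be the set of convex, norm $\times$ weak\* lower semicontinuous functions $h:E\times E^*\to\mathbb R\cup\{+\infty\}$ for which
$$\Delta_h(x,v):=h(x,v)-\langle x,v\rangle$$
is nonnegative and vanishes exactly on $G(S)$. For $h\in H(S)$, a nonempty set $X\subseteq E$ and $y\in\operatorname{dom}(S)$, put
$$P_X^h(y):=\bigcup_{v\in Sy}\{x\in X:\ \Delta_h(x,v)\le\Delta_h(z,v)\ \ \forall z\in X\}.$$
A fixed point of $P_X^h\circ f$ is a point $x\in X$ with $x\in P_X^h(f(x))$.

For single-valued $S$, the Bregman-type distance is $D_h(x,y)=\Delta_h(x,Sy)$, and $P_X^h$ is exactly the projection of [15]. As there, $P_X^h(y)=X$ when $D_h(\cdot,y)\equiv+\infty$ on $X$. For set-valued $S$, we let each $v\in Sy$ define a distance, instead of taking an infimum or supremum over $Sy$ as in [4].

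Given a nonempty compact Hausdorff space $K$, let $C(K,\Omega)$ be the set of continuous mappings from $K$ to $\Omega$, with the uniform metric. It is open in the Banach space $C(K,E)$, so it is a Baire space. A subset is *residual* if it contains a dense $G_\delta$ set. A weakly compact set $X$ always carries its weak topology. Thus $C(X,\Omega)$ consists of the weak-to-norm continuous mappings, as in [8]. When $X$ is norm compact, these are just the norm continuous ones.

**Definition 5** Let $X\subseteq E$ be nonempty, convex and weakly compact. For $h\in H(S)$, consider the convex set
$$Q_X^h:=\{v\in E^*:\ h(x,v)<+\infty\text{ for some }x\in X\}.$$
We call $h$ *regular on $X$* if $\operatorname{ran}(S)\cap Q_X^h\subseteq\operatorname{int}Q_X^h$. We denote by $\mathcal F(S,X)$ the set of those $f\in C(X,\Omega)$ for which $P_X^h\circ f$ has a fixed point for every $h\in H(S)$ that is regular on $X$.

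**Remark 6** Regularity holds if $h$ has open domain, and hence if $h$ is norm continuous. It also holds if $h(x,\cdot)$ is real-valued for a single $x\in X$. For instance, let $S$ be strongly monotone with constant $c>0$, and let $h$ be its Fitzpatrick function. If $u\in Sx$, then
$$\Delta_h(x,v)=\sup_{(y,y^*)\in G(S)}\langle x-y,y^*-v\rangle\le\frac{\|u-v\|^2}{4c},$$
so $h$ is regular on every $X$ that meets $\operatorname{dom}(S)$.

The continuity assumed in [15, Theorem 17] is far more restrictive, even in its sequential form.

**Proposition 7** *If some $h\in H(S)$ is sequentially norm $\times$ weak\* continuous at a point $(x,v)$ where it is finite, then $E$ is finite dimensional.*

**Proof** Choose $r>0$ and $c\in\mathbb R$ with $h(\cdot,v)\le c$ on $x+2rB_E$. If $E$ is infinite dimensional, take $(w_n)$ as in Lemma 3, and $z_n\in B_E$ with $\langle z_n,w_n\rangle\ge1/2$. For every $R>0$, convexity gives
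$$\langle x+rz_n,v+Rw_n\rangle\le h(x+rz_n,v+Rw_n)\le\tfrac12c+\tfrac12h(x,v+2Rw_n).$$
Letting $n\to\infty$, we get $\langle x,v\rangle-r\|v\|+rR/2\le\frac12(c+h(x,v))$, which is false for large $R$. $\square$

Section 2 contains the main tool, a parametric continuity theorem for monotone operators. The fixed point results are derived in Sect. 3, and Sect. 4 examines the necessity of their assumptions.

## 2 Continuity Properties of Maximally Monotone Operators

Let $\Omega_c$ be the set of points $p\in\Omega$ with the following property: whenever $(y_k,v_k)\in G(S)$ and $y_k\to p$, the sequence $(v_k)$ has a norm convergent subsequence. The limit then belongs to $Sp$. Consequently,
$$S\text{ maps compact subsets of }\Omega_c\text{ onto norm compact sets.}\tag{1}$$
If $S$ is single-valued, $\Omega_c$ is the set of points of $\Omega$ at which $S$ is norm continuous. If $E$ is finite dimensional, then $\Omega_c=\Omega$ by local boundedness.

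In an Asplund space, $S$ is single-valued and norm continuous at the points of a residual subset of $\Omega$, by a theorem of Kenderov [13]. Finer estimates of the exceptional set were obtained in [18,22]. For convex functions on spaces with separable dual, Lindenstrauss and Preiss [14] proved Fréchet differentiability at almost every point of a generic smooth surface. These results do not suffice for our purpose, because a single discontinuity along $f$ can remove all fixed points. We will show that a generic mapping takes *all* its values in $\Omega_c$.

We start with a standard biorthogonality argument.

**Lemma 8** *Let $\varepsilon>0$, let $F\subseteq E^*$ be finite, and let $(w_\alpha)$ be a weak\* null net with $\|w_\alpha\|\ge4\varepsilon$. For all sufficiently large $\alpha$, there is $q\in B_E$ such that $\langle q,w_\alpha\rangle>\varepsilon$ and $\langle q,u\rangle=0$ for all $u\in F$.*

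**Proof** Put $W:=\operatorname{span}F$, and choose a nonempty finite set $Z\subseteq B_E$ such that $\|u\|\le2\max_{z\in Z}|\langle z,u\rangle|$ for $u\in W$. The numbers $\tau_\alpha:=\max_{z\in Z}|\langle z,w_\alpha\rangle|$ tend to $0$, and
$$4\varepsilon\le\|w_\alpha-u\|+\|u\|\le3\|w_\alpha-u\|+2\tau_\alpha\qquad\forall u\in W.$$
Hence $\operatorname{dist}(w_\alpha,W)>\varepsilon$ eventually. This distance is the norm of the restriction of $w_\alpha$ to $\bigcap_{u\in W}\ker u$. $\square$

For $\varepsilon>0$ and $p\in\Omega$, let $\Gamma_\varepsilon(p)$ be the set of all $v\in E^*$ such that
$$\operatorname{diam}\,(S(U)\cap V)>8\varepsilon$$
for every neighborhood $U$ of $p$ and every weak\* neighborhood $V$ of $v$. Put
$$N_\varepsilon:=\{p\in\Omega:\Gamma_\varepsilon(p)\ne\emptyset\}.$$

**Lemma 9** *The following statements hold:*

(i) *If $v\in\Gamma_\varepsilon(p)$, there is a bounded net $(y_\alpha,u_\alpha)$ in $G(S)$ such that $y_\alpha\to p$, $u_\alpha\to v$ weak\*, and $\|u_\alpha-v\|>4\varepsilon$. In particular, $v\in Sp$.*

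(ii) *Each $\Gamma_\varepsilon(p)$ is weak\* compact. If $C\subseteq E^*$ is weak\* closed, then $\{p\in\Omega:\Gamma_\varepsilon(p)\cap C\ne\emptyset\}$ is closed in $\Omega$. In particular, $N_\varepsilon$ is closed in $\Omega$.*

(iii) $\Omega\setminus\bigcup_{j\ge1}N_{1/j}\subseteq\Omega_c$.

**Proof** (i) Every set $S(U)\cap V$ in the definition contains a point at distance greater than $4\varepsilon$ from $v$. Index such points by the pairs $(U,V)$, with $U$ contained in a fixed ball on which $S$ is bounded.

(ii) By its definition, the graph of $\Gamma_\varepsilon$ is norm $\times$ weak\* closed in $\Omega\times E^*$. By (i), $\Gamma_\varepsilon$ is locally bounded. The assertions follow from the Banach–Alaoglu theorem.

(iii) Let $p\in\Omega$ lie in no $N_{1/j}$, and let $(y_k,v_k)\in G(S)$ with $y_k\to p$. The bounded sequence $(v_k)$ has a weak\* cluster point $v\in Sp$. For each $j$, there are neighborhoods $U$ of $p$ and $V$ of $v$, the latter in the weak\* topology, with $\operatorname{diam}(S(U)\cap V)\le8/j$. This set contains $v$, and it contains $v_k$ for infinitely many $k$. So $v$ is a norm cluster point of $(v_k)$. $\square$

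The next proof is the minimality argument familiar from selection theory; compare [5,12].

**Lemma 10** *Let $E$ be Asplund, $\emptyset\ne A\subseteq N_\varepsilon$, and $\eta>0$. There are a closed ball $B\subseteq\Omega$ centered at a point of $A$, and elements $v_p\in\Gamma_\varepsilon(p)$ for $p\in A\cap B$, such that $\|v_p-v_{p'}\|\le\eta$ for all $p,p'\in A\cap B$.*

**Proof** Take an open ball $U\subseteq\Omega$ that meets $A$ and on which $S$ is bounded. Consider the weak\* compact sets that meet $\Gamma_\varepsilon(p)$ for every $p\in A\cap U$. A large ball is such a set. By compactness and Zorn's lemma, there is a minimal one, $C$.

By Lemma 2, there is a weak\* open set $V$ with $C\cap V\ne\emptyset$ and $\operatorname{diam}(C\cap V)\le\eta$. Minimality gives $p_0\in A\cap U$ such that $\Gamma_\varepsilon(p_0)$ misses $C\setminus V$. By Lemma 9(ii), the same holds at all points of a closed ball $B\subseteq U$ centered at $p_0$. For $p\in A\cap B$, choose $v_p\in\Gamma_\varepsilon(p)\cap C$. All these elements lie in $C\cap V$. $\square$

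Fix for the moment a nonempty compact set $K\subseteq\mathbb R^n$. If $A$ is closed in $\Omega$, then $\{f\in C(K,\Omega):f(K)\cap A=\emptyset\}$ is open. We call $A$ *avoidable* if this set is also dense. Closed subsets and finite unions of avoidable sets are avoidable.

The following lemma is the key step. Inequality (3) in its proof is the cone estimate behind the results of Preiss and Zajíček [18]. We apply it to many almost biorthogonal functionals at once, in order to move a whole mapping off $A$.

**Lemma 11** *Let $A\subseteq N_\varepsilon$ be closed in $\Omega$, and put $\eta:=\varepsilon/(7(n+1))$. Suppose there are $v_p\in\Gamma_\varepsilon(p)$, for $p\in A$, such that $\|v_p-v_{p'}\|\le\eta$ for all $p,p'\in A$. Then $A$ is avoidable.*

**Proof** Let $f\in C(K,\Omega)$, and let $s>0$ be so small that $f(K)+sB_E\subseteq\Omega$. Since $K$ has covering dimension at most $n$, it has a finite cover by nonempty open sets $O_1,\dots,O_m$ such that $\operatorname{diam}f(O_i)\le s$ and no point belongs to more than $n+1$ of them. Let $(\lambda_i)$ be a subordinate partition of unity. Put
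$$I:=\{i:\operatorname{dist}(f(O_i),A)<2s\}.$$
For $i\in I$, choose $p_i\in A$ with $\|f(t)-p_i\|\le3s$ for all $t\in O_i$.

Going through $I$ in increasing order, we choose $y_i\in E$, $w_i\in E^*$ and $q_i\in B_E$ such that $(y_i,v_{p_i}+w_i)\in G(S)$ and
$$\begin{gathered}\|y_i-p_i\|\le s,\qquad \sup_{t\in K}|\langle f(t)-y_i,w_i\rangle|\le\eta s,\qquad\langle q_i,w_i\rangle>\varepsilon,\\ |\langle q_j,w_i\rangle|\le\eta\quad\text{and}\quad\langle q_i,w_j\rangle=0\qquad(j\in I,\ j<i).\end{gathered}\tag{2}$$
To do so, take the net $(y_\alpha,u_\alpha)$ given by Lemma 9(i) for $(p_i,v_{p_i})$. The net $w_\alpha:=u_\alpha-v_{p_i}$ is bounded and weak\* null, so it tends to $0$ uniformly on compact sets. As $y_\alpha\to p_i$, the conditions not involving $q_i$ hold for $(y_\alpha,w_\alpha)$ eventually. For large $\alpha$, Lemma 8 then supplies $q_i$.

For $p\in A$ and $i\in I$, monotonicity applied to $(p,v_p)$ and $(y_i,v_{p_i}+w_i)$ yields
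$$\langle p-y_i,w_i\rangle\le\langle p-y_i,v_p-v_{p_i}\rangle\le\eta\|p-y_i\|.\tag{3}$$

Define
$$\tilde f:=f+s\sum_{j\in I}\lambda_jq_j .$$
Then $\tilde f\in C(K,\Omega)$ and $\|\tilde f-f\|_\infty\le s$. Suppose that $p:=\tilde f(t)\in A$ for some $t\in K$, and choose $i$ with $\lambda_i(t)\ge1/(n+1)$. Since $t\in O_i$ and $\|f(t)-p\|\le s$, we have $i\in I$. Moreover,
$$\|p-y_i\|\le\|p-f(t)\|+\|f(t)-p_i\|+\|p_i-y_i\|\le5s.$$
On the other hand, (2) gives
$$\langle p-y_i,w_i\rangle=\langle f(t)-y_i,w_i\rangle+s\sum_{j\in I}\lambda_j(t)\langle q_j,w_i\rangle>\frac{s\varepsilon}{n+1}-2\eta s=5\eta s.$$
This contradicts (3). Hence $\tilde f(K)\cap A=\emptyset$. Since $s$ can be arbitrarily small, $A$ is avoidable. $\square$

**Theorem 12** (Continuity along generic mappings) *If $E$ is Asplund and $K$ is a nonempty compact Hausdorff space, then $\{f\in C(K,\Omega):f(K)\subseteq\Omega_c\}$ is residual in $C(K,\Omega)$.*

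**Proof** By Lemma 9(ii) and (iii), it suffices to fix $\varepsilon>0$ and prove that the mappings missing $N:=N_\varepsilon$ are dense.

Assume first that $K\subseteq\mathbb R^n$. Let $N'$ be the set of points $p\in N$ for which there is no closed ball $B\subseteq\Omega$ centered at $p$ with $N\cap B$ avoidable. This set is closed in $\Omega$. We claim:

(∗) If $A\subseteq N$ is closed in $\Omega$ and $f\in C(K,\Omega)$ misses $A\cap N'$, then $f$ is a limit of mappings that miss $A$.

Indeed, the compact set $f(K)\cap A$ is covered by the interiors of finitely many closed balls $B_k$ with $N\cap B_k$ avoidable. The mapping $f$ misses the relatively closed set $A\setminus\bigcup_k\operatorname{int}B_k$, and so do all mappings near $f$. Among these, the ones that also miss $\bigcup_k(N\cap B_k)$ are dense. This proves (∗).

Suppose $N'\ne\emptyset$. By Lemmas 10 and 11, there is a closed ball $B\subseteq\Omega$, centered at a point of $N'$, such that $N'\cap B$ is avoidable. By (∗) with $A=N\cap B$, the set $N\cap B$ is avoidable too. This contradicts the definition of $N'$. Hence $N'=\emptyset$, and (∗) with $A=N$ shows that $N$ is avoidable.

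Now let $K$ be arbitrary. Take $f\in C(K,\Omega)$ and $s>0$ with $f(K)+sB_E\subseteq\Omega$. A Schauder projection gives a continuous mapping $\rho$ of $f(K)$ into a finite-dimensional subspace, with $\|\rho(y)-y\|\le s$. Apply the first part to the inclusion of $K':=\rho(f(K))$ into $\Omega$. We obtain a continuous $\phi:K'\to\Omega\setminus N$ with $\|\phi(y)-y\|\le s$. The mapping $\phi\circ\rho\circ f$ misses $N$ and lies within $2s$ of $f$. $\square$

## 3 Fixed Points of Compositions with Bregman-Type Projections

In this section, $X\subseteq E$ is nonempty, convex and weakly compact. We first give a criterion valid in every Banach space. Its proof follows the usual route, through the continuity of a value function and Lemma 1.

**Proposition 13** *Let $h\in H(S)$, and let $f:X\to\operatorname{dom}(S)$ be weak-to-norm continuous. If $M:=S(f(X))$ is norm compact and $M\cap Q_X^h\subseteq\operatorname{int}Q_X^h$, then $P_X^h\circ f$ has a fixed point.*

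**Proof** Write $Q:=Q_X^h$. If $Sf(x)\not\subseteq Q$ for some $x\in X$, then $P_X^h(f(x))=X$, and $x$ is a fixed point. So assume $M\subseteq\operatorname{int}Q$. Then $M+rB_{E^*}\subseteq Q$ for some $r>0$. As $Q$ is convex, the norm compact set $Y:=\overline{\operatorname{conv}}\,M$ also lies in $\operatorname{int}Q$.

Being convex and norm lower semicontinuous, $h$ is weak $\times$ norm lower semicontinuous. Hence, by the weak compactness of $X$, for each $w\in E^*$ the function
$$\mu_w(v):=\min_{x\in X}\{h(x,v)-\langle x,w\rangle\}\tag{4}$$
is well defined and norm lower semicontinuous. It is convex and has domain $Q$, so it is continuous on $\operatorname{int}Q$ [17, Proposition 3.3]. The function $m(v):=\min_{x\in X}\Delta_h(x,v)$ satisfies $m(w)=\mu_w(w)$ and
$$|m(v)-\mu_w(v)|\le\|v-w\|\sup_{x\in X}\|x\|.$$
It is therefore continuous at every $w\in\operatorname{int}Q$.

Give $X\times Y$ the weak $\times$ norm topology. Since $X$ is bounded, the duality product is continuous on $X\times Y$, so $\Delta_h$ is lower semicontinuous there. It follows that
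$$\Pi(v):=\{x\in X:\Delta_h(x,v)\le m(v)\},\qquad v\in Y,$$
has closed graph and nonempty convex values. The same is true of $S\circ f:X\rightrightarrows Y$. Lemma 1, applied to $(x,v)\mapsto\Pi(v)\times Sf(x)$, gives $x_0\in X$ and $v_0\in Sf(x_0)$ with $x_0\in\Pi(v_0)$. Thus $x_0\in P_X^h(f(x_0))$. $\square$

We can now prove the main result.

**Theorem 14** (Fixed point theorem for regular representations) *Let $S:E\rightrightarrows E^*$ be maximally monotone with $\Omega\ne\emptyset$, and let $X\subseteq E$ be nonempty, convex and weakly compact.*

(i) *Every $f\in C(X,\Omega)$ with $f(X)\subseteq\Omega_c$ belongs to $\mathcal F(S,X)$. In particular, $\mathcal F(S,X)=C(X,\Omega)$ if $E$ is finite dimensional, or if $S$ is single-valued and norm continuous on $\Omega$.*

(ii) *If $E$ is Asplund, then $\mathcal F(S,X)$ is residual in $C(X,\Omega)$. That is, there is a dense $G_\delta$ set of mappings $f$ for which $P_X^h\circ f$ has a fixed point for every $h\in H(S)$ that is regular on $X$.*

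**Proof** If $f(X)\subseteq\Omega_c$, then $S(f(X))$ is norm compact by (1), and Proposition 13 applies to every $h$ that is regular on $X$. This proves (i). Statement (ii) follows from (i) and Theorem 12 with $K=X$. $\square$

By density, (ii) also gives information about every $f\in C(X,\Omega)$. If $E$ is Asplund and $h$ is regular on $X$, then for each $\varepsilon>0$ there are $y_0\in\Omega$ and $x_0\in P_X^h(y_0)$ with $\|y_0-f(x_0)\|<\varepsilon$.

**Remark 15** Statement (i) contains [15, Theorem 17]. Under the hypotheses of that theorem, $E$ is finite dimensional by Proposition 7. A single-valued maximally monotone operator on such a space has open domain [20, Theorems 12.37 and 12.41], so $\operatorname{dom}(S)=\Omega$. Finally, $h$ is regular on $X$ by Remark 6.

For a class of operators that includes the identity of a Hilbert space, no assumption on $h$ is needed, provided the residual set may depend on $h$.

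**Corollary 16** (Fixed point theorem for arbitrary representations) *Let $E$ be reflexive. Suppose that $S$ is single-valued on $\Omega$ and maps open subsets of $\Omega$ onto open sets. Then, for each $h\in H(S)$, the mappings $f\in C(X,\Omega)$ for which $P_X^h\circ f$ has a fixed point form a residual set.*

**Proof** By local boundedness and the closedness property of $G(S)$, the operator $S$ is norm-to-weak continuous on $\Omega$. The set $Q:=Q_X^h$ is the union of the closed convex sets $Q_k:=\{\mu_0\le k\}$, $k\in\mathbb N$, with $\mu_0$ given by (4).

Suppose $\operatorname{int}Q=\emptyset$. Each $\Omega\cap S^{-1}(Q_k)$ is closed in $\Omega$, and has empty interior because $S$ is open. Fix $x_1\in X$. The evaluation $f\mapsto f(x_1)$ is continuous and open, so $Sf(x_1)\notin Q$ for a residual set of $f$. For these $f$, we have $x_1\in X=P_X^h(f(x_1))$.

Suppose $\operatorname{int}Q\ne\emptyset$. The set $\mathcal V:=\{f:S(f(X))\not\subseteq\overline Q\}$ is open, and each of its members yields a fixed point as in the previous case. If $f\notin\overline{\mathcal V}$, then $f+z\notin\mathcal V$ for all small $z\in E$. So $S$ maps an open neighborhood of $f(X)$ into $\overline Q$. As $S$ is open and $Q$ is convex,
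$$S(f(X))\subseteq\operatorname{int}\overline Q=\operatorname{int}Q.$$
If also $f(X)\subseteq\Omega_c$, Proposition 13 gives a fixed point. Since the boundary of $\mathcal V$ is nowhere dense, Theorem 12 completes the proof. $\square$

## 4 Necessity of the Assumptions

We first show that regularity cannot be omitted from Theorem 14(i). The same example shows that exceptional mappings occur in Corollary 16.

**Example 17** Let $S$ be the identity of $\mathbb R^3$, with Euclidean norm $|\cdot|$. Let $\delta_C$ be the indicator function of the closed convex cone $C:=\{u:u_1^2\le u_2u_3,\ u_2\ge0,\ u_3\ge0\}$. Then
$$h(x,v):=\tfrac12|x|^2+\tfrac12|v|^2+\delta_C(x-v)$$
belongs to $H(S)$, and $D_h(x,y)=\frac12|x-y|^2+\delta_C(x-y)$. Put $x_t:=(0,0,t)$, $X:=\{x_t:1\le t\le2\}$ and $y(s):=(-\sqrt2\,s,-s^2,0)$. For $t\in[1,2]$, we have $x_t-y(s)\in C$ exactly when $2s^2\le ts^2$. Hence $P_X^h(y(s))=\{x_2\}$ for $s\ne0$, while $P_X^h(y(0))=\{x_1\}$. For $f(x_t):=y(2-t)$, the composition $P_X^h\circ f$ has no fixed point.

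The remaining examples share one construction. The notions involved are invariant under isomorphisms, so we may write $E=\mathbb R^2\times E_0$, with norm $\max\{|a|,\|z\|\}$. Consider a function $g:E_0\to\mathbb R$ such that
$$g\text{ is convex and continuous},\quad g(0)=0,\quad\sup_{B_{E_0}}g<+\infty,\quad g^*\text{ is real-valued},\tag{5}$$
where $g^*$ is the Fenchel conjugate. Define
$$S(a,z):=\{a\}\times\partial g(z),\qquad x_t:=((1+t,5-t),0),\qquad X:=\{x_t:0\le t\le1\}.\tag{6}$$
As the subdifferential of $\frac12|a|^2+g(z)$, the operator $S$ is maximally monotone, and $\Omega=E$. For $f\in C(X,E)$, let $\zeta(t)$ denote the $E_0$-component of $f(x_t)$.

**Lemma 18** *Assume (5) and (6). For every $\varepsilon>0$, there is $\delta>0$ with the following property. If $f\in C(X,E)$ satisfies $\|f\|_\infty<\delta$ and*
$$\operatorname{dist}\big(\partial g(\zeta(t)),\partial g(\zeta(0))\big)\ge\varepsilon\qquad\forall t\in(0,1],\tag{7}$$
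*then $P_X^h\circ f$ has no fixed point for some real-valued, norm continuous $h\in H(S)$. In particular, $f\notin\mathcal F(S,X)$.*

**Proof** Choose $r,L>0$ such that $\partial g$ is bounded by $L$ on $rB_{E_0}$. Put $c:=\sup_{B_{E_0}}g\ge0$ and $\Lambda:=c+L+5$. Take $0<\delta<\min\{r,1/2\}$ with $(\Lambda+2L)\delta<\varepsilon/2$. If $\|z\|<\delta$ and $z^*\in\partial g(z)$, then
$$0\le g^*(z^*)=\langle z,z^*\rangle-g(z)\le2L\delta.\tag{8}$$

Let $f$ be as in the statement. The set $\partial g(\zeta(0))$ is nonempty, convex and weak\* compact. The distance $d$ to this set is therefore convex and weak\* lower semicontinuous on $E_0^*$. Since $g^*(z^*)\ge\|z^*\|-c$ and $d(z^*)\le\|z^*\|+L$, we have $d\le g^*+\Lambda$. Define
$$h\big((a,z),(b,z^*)\big):=\tfrac12|a|^2+\tfrac12|b|^2+g(z)+\max\Big\{g^*(z^*),\ \Lambda(a_1-b_1-1)+d(z^*)-\frac\varepsilon2\Big\}.$$
This function is real-valued, convex and norm $\times$ weak\* lower semicontinuous, hence norm continuous. It majorizes the representation $\frac12|a|^2+\frac12|b|^2+g(z)+g^*(z^*)$ of $S$. The two functions agree when $a=b$, and in particular on $G(S)$. So $h\in H(S)$.

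Let $v=(b,z^*)\in Sf(x_t)$. Up to a constant, the function $s\mapsto\Delta_h(x_s,v)$ is
$$\psi(s):=\tfrac12(1+s-b_1)^2+\tfrac12(5-s-b_2)^2+\max\{0,\Lambda s+\theta\},$$
where $\theta:=d(z^*)-\varepsilon/2-\Lambda b_1-g^*(z^*)$. On $[0,1]$, the derivative $2s-4-b_1+b_2$ of the quadratic part lies in $(-5,-1)$. Also, $|\Lambda b_1+g^*(z^*)|<\varepsilon/2$ by (8).

If $t=0$, then $d(z^*)=0$ and $\theta<0$. Thus $\psi$ is strictly decreasing near $0$, and $x_0$ does not minimize $\Delta_h(\cdot,v)$ on $X$. If $t>0$, then $\theta>0$ by (7). Thus $\psi$ is strictly increasing on $[0,1]$, and $x_t$ is not a minimizer. Hence $x_t\notin P_X^h(f(x_t))$ for all $t$. $\square$

**Example 19** Let $E_0=\ell_2$, with orthonormal basis $(e_n)$, and let $T$ be the bounded linear operator with $Te_n=e_n/n$. The function
$$\varphi(v):=\tfrac12\langle Tv,v\rangle+\tfrac12\operatorname{dist}(v,B_{\ell_2})^2$$
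is continuously differentiable, strictly convex and supercoercive, with minimum $\varphi(0)=0$. Hence $g:=\varphi^*$ satisfies (5), and $\partial g=(\nabla\varphi)^{-1}$ is single-valued. Moreover, $\partial g(Tv)=\{v\}$ when $\|v\|\le1$.

Put $v(0):=0$ and $v(1/n):=e_n$, and interpolate affinely on each interval $[\frac1{n+1},\frac1n]$. Then $1/2\le\|v(t)\|\le1$ for $t>0$, while $t\mapsto Tv(t)$ is continuous on $[0,1]$. For small $\kappa>0$, Lemma 18 applies to $f(x_t):=(0,Tv(\kappa t))$ with $\varepsilon=1/2$.

Thus [15, Theorem 17] becomes false in Hilbert space if norm $\times$ weak\* continuity of $h$ is replaced by norm continuity.

Our last result identifies the spaces in which the conclusions of Theorem 14 hold for all operators. The use of Lemma 3 to build a convex function that is Gateaux but not Fréchet differentiable at a point is due to Borwein and Fabian [1].

**Theorem 20** (Characterization of Asplund and finite-dimensional spaces) *Let $S$ range over all maximally monotone operators on $E$ with $\Omega\ne\emptyset$, and $X$ over all nonempty weakly compact convex subsets of $E$.*

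(i) *$\mathcal F(S,X)=C(X,\Omega)$ for all $S$ and $X$ if and only if $E$ is finite dimensional.*

(ii) *$\mathcal F(S,X)$ is residual in $C(X,\Omega)$ for all $S$ and $X$ if and only if $E$ is Asplund.*

**Proof** Theorem 14 gives both "if" statements. For the converses, we use (6).

(i) Suppose $E$, and hence $E_0$, is infinite dimensional. Take a weak\* null sequence of unit vectors $w_n\in E_0^*$. Changing signs successively, we may assume $\|w_n+w_{n+1}\|\ge1$. For $\lambda\in[0,1]$, we then have
$$\|\lambda w_n+(1-\lambda)w_{n+1}\|\ge\max\{|2\lambda-1|,\ \tfrac12-|2\lambda-1|\}\ge\tfrac14.$$
Put $w(0):=0$ and $w(1/n):=w_n$, and interpolate affinely. The function
$$g(z):=\tfrac12\|z\|^2+\sup_{0\le t\le1}\{\langle z,w(t)\rangle-t\}$$
lies between $\frac12\|z\|^2$ and $\frac12\|z\|^2+\|z\|$, so it satisfies (5). For each $z$, as $s\downarrow0$,
$$0\le\frac{g(sz)}s\le\frac s2\|z\|^2+\sup_{0\le t\le s\|z\|}|\langle z,w(t)\rangle|\to0 .$$
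Hence $\partial g(0)=\{0\}$.

A partition of unity gives a continuous $u:(0,1]\to B_{E_0}$ with $\langle u(t),w(t)\rangle>1/5$. Put $\xi(t):=10t\,u(t)$ for $t>0$ and $\xi(0):=0$, so that $\xi$ is continuous. If $t>0$ and $z^*\in\partial g(\xi(t))$, then
$$10t\|z^*\|\ge\langle\xi(t),z^*\rangle\ge g(\xi(t))\ge t.$$
For small $\kappa>0$, Lemma 18 with $\varepsilon=1/10$ shows that $f(x_t):=(0,\xi(\kappa t))$ does not belong to $\mathcal F(S,X)$.

(ii) Suppose $E$, and hence $E_0$, is not Asplund. By Lemma 2, there are $\varepsilon>0$ and a nonempty set $A\subseteq B_{E_0^*}$ all of whose nonempty relatively weak\* open subsets have diameter greater than $24\varepsilon$. Put $\sigma(z):=\sup_{v\in A}\langle z,v\rangle$.

For $j\ge1$, let $\mathcal U_j$ be the set of those $\zeta\in C([0,1],E_0)$ for which there exist $q\in B_{E_0}$ and $s>0$ with
$$\begin{aligned}\sigma(\zeta(0))-\sigma(\zeta(0)-sq)&>2\varepsilon s,\\ \sigma(\zeta(t)+sq)-\sigma(\zeta(t))&<\varepsilon s\qquad\forall t\in[1/j,1].\end{aligned}\tag{9}$$
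The set $\mathcal U_j$ is open. If (9) holds, $v\in\partial\sigma(\zeta(0))$, and $v'\in\partial\sigma(\zeta(t))$ with $t\ge1/j$, then $\langle q,v\rangle>2\varepsilon$ and $\langle q,v'\rangle<\varepsilon$. Hence
$$\|v-v'\|>\varepsilon.\tag{10}$$

To prove that $\mathcal U_j$ is dense, fix $\zeta$ and $s>0$. By compactness, there is a finite set $F\subseteq A$ with
$$\max_{u\in F}\langle\zeta(t),u\rangle>\sigma(\zeta(t))-\varepsilon s\qquad\forall t\in[0,1].$$
Let $v_0\in F$ attain the maximum for $t=0$. There is a net $(v_\alpha)$ in $A$ that converges weak\* to $v_0$ and satisfies $\|v_\alpha-v_0\|>12\varepsilon$. Apply Lemma 8 to $v_\alpha-v_0$, with $3\varepsilon$ in place of $\varepsilon$. For large $\alpha$, we obtain $q\in B_{E_0}$, annihilated by $F$, such that
$$\langle q,v_\alpha\rangle>3\varepsilon,\qquad\langle\zeta(0),v_\alpha\rangle>\sigma(\zeta(0))-\varepsilon s.$$
Consequently,
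$$\sigma(\zeta(0)+sq)>\sigma(\zeta(0))+2\varepsilon s,\qquad\sigma(\zeta(t)-sq)>\sigma(\zeta(t))-\varepsilon s\quad\forall t\in[0,1].$$
Choose a continuous $\chi:[0,1]\to[-1,1]$ with $\chi(0)=1$ and $\chi=-1$ on $[1/j,1]$. Then $\zeta+s\chi q$ satisfies (9) and lies within $s$ of $\zeta$. This proves density.

Now take $g:=\sigma+\frac12\|\cdot\|^2$. It satisfies (5), and $\partial g(z)\subseteq\partial\sigma(z)+\|z\|B_{E_0^*}$. By (10), every $\zeta\in\bigcap_j\mathcal U_j$ with $\|\zeta\|_\infty<\varepsilon/4$ satisfies (7) with $\varepsilon/2$ in place of $\varepsilon$. The mappings $f\in C(X,E)$ whose component $\zeta$ lies in $\bigcap_j\mathcal U_j$ form a residual set. Lemma 18 therefore shows that $\mathcal F(S,X)$ is meager in some open ball around $0$. So $\mathcal F(S,X)$ is not residual. $\square$

## 5 Conclusions

The fixed point theorem of [15], whose hypotheses confine it to finite dimensions, extends to weakly compact convex sets and regular representations in infinite-dimensional spaces. For single-valued norm continuous operators, it holds in every Banach space and for every weak-to-norm continuous mapping into the interior of the domain. For the class of all maximally monotone operators, it holds for every such mapping exactly in finite-dimensional spaces. It holds on a residual set of mappings, common to all regular representations, exactly in Asplund spaces.

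In the proof of Theorem 20(ii), the representation depends on the mapping, and the operator may be set-valued. We have not decided whether every non-Asplund space carries a single real-valued representation for which the generic conclusion fails.
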